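\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}

\title{Marginal Policy Effects in Centralized Markets:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AR} show that the welfare effect of a marginal reform in a centralized
market is identified from one equilibrium. We prove their theorem with calculus
and dominated convergence. A single lemma equates the effect of moving an
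eligibility boundary with an average over a thin band on the side where outcomes
are observed, so the derivative is computed and identified in the same step. The
proof uses no shape derivatives, surface measures or overlap conditions. It also
isolates a tail condition, unstated in the original, without which the effect
need not exist.
\end{abstract}

\section{Introduction}

School seats, housing and advertising slots are often allocated by rules that
end in a cutoff. A policy that changes what participants ask for moves the
cutoff, and so reaches people whom it never targeted. \citet{AR}, henceforth AR,
show that the first-order welfare effect of such a policy, the Marginal Policy
Effect (MPE), can be recovered from the baseline equilibrium alone. For a reform
with score $s_W$, which induces a score $s_R$ on reports, their Theorem~3.1 gives
\[
\text{MPE}=\E[\Psi^{\text{fixed}}s_W(W)]
+\langle\Psi^{\text{conduct}},s_R\rangle_{\mathcal H_R},
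\]
where $\Psi^{\text{fixed}}$ and $\Psi^{\text{conduct}}$ are identified and do not
depend on the reform.

The obstacle is that allocations jump at the cutoff. AR overcome it with a
theorem and a corollary on integrals over moving domains, whose main step is
imported from shape calculus \citep{DZ}. Five lemmas then decompose the MPE,
rewrite the resulting surface integral as a conditional expectation, and identify
each piece. The last of them adds two overlap conditions.

Our proof consists of one lemma and three short steps. Near any point of the
boundary, eligibility means that one coordinate of the report exceeds a
threshold. The fundamental theorem of calculus then gives the same answer for the
effect of moving that threshold and for a weighted average over a thin band of
eligible agents. Both quantities are linear in the integrand, so their equality
passes from local to global without any measure on the boundary. Everyone in the
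band is eligible at baseline, so the derivative comes out already identified. The
rest is an exact identity for welfare and the finite-dimensional chain rule.
Overlap is not needed, because a probability has zero derivative wherever it
vanishes.

We keep the scope of the theorem: any finite number of goods, multidimensional
and unbounded reports, curved boundaries, merely continuous conditional means,
and any Hilbert space of scores. We do have to state one condition that AR omit,
which prevents the marginal agents from escaping to infinity.
Section~\ref{sec:examples} shows that the theorem is false without it, and that
it is implied by the differentiability asserted in AR's proof.

The model, the theorem, the decomposition into direct, competition and conduct
effects, and the use of inverse probability weights are all AR's. They build on
work on interference by \citet{HLW}, \citet{MKW} and \citet{Munro}. \citet{BE}
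study the related problem of a marginal change in capacity.

Our tools are classical. Derivatives of integrals over level sets appear in
\citet{KP}, \citet{Uryasev}, \citet{FHN} and \citet{CG}. The closest argument to
ours is that of \citet{CFL}, who also combine local coordinates with a partition
of unity, and who express the result as an integral on a manifold. Band limits
are used to compute sensitivities by \citet{LH}, to define marginal effects by
\citet{CHV}, and in regression discontinuity designs by \citet{HTV} and
\citet{CTY}. The remark about zeros of a probability is familiar from likelihood
theory \citep[proof of Lemma~7.6]{vdV}. Our contribution is to combine these
ideas into a short and complete proof of AR's result.

Section~\ref{sec:framework} sets out the model and Section~\ref{sec:mpe} states
the theorem. Section~\ref{sec:examples} gives examples,
Section~\ref{sec:extensions} allows boundaries with corners, and
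Section~\ref{sec:conclusion} concludes. The proof of the theorem is in
Appendices~\ref{app:integrals} and~\ref{app:mpe}.

\section{Framework}\label{sec:framework}

This section restates AR's model and records two identities, one for the data and
one for counterfactual welfare.

\subsection{Environment}

An agent is exposed to a policy $W$, submits a report $R=R(W)$, receives an
allocation $A\in\{0,\dots,K\}$, and obtains the outcome $Y=Y(W,A)$. All
expectations refer to the baseline. We write $Y^a=Y(W,a)$, which is integrable,
and $m_a(r)=\E[Y^a\mid R=r]$. The next two assumptions are AR's
Assumptions~2.1--2.4.

\begin{assumption}[Known Market Rules]\label{ass:rules}
Given her policy, potential outcomes and potential reports, an agent receives $a$
with probability $\mu_a(R,c,P)$. Here $P$ is the distribution of reports and
$c=c(P)$ is a finite vector of clearing parameters. The functions $\mu_a$ and
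$c(\cdot)$ are known.
\end{assumption}

\begin{assumption}[Randomization and Invariance]\label{ass:random}
At baseline and under every reform, $W$ is independent of the potential outcomes
and reports. Reforms do not change the joint distribution of the latter.
\end{assumption}

Let $P_0$ be the baseline report distribution and $c_0=c(P_0)$. We omit the
arguments $c$ and $P$ when they equal $c_0$ and $P_0$, and often omit $R$. A
quantity is identified if it is determined by the market rules, the reform and
the baseline law of $(Y,A,R,W)$. Assumption~\ref{ass:rules} gives
\begin{equation}\label{eq:obs}
\E[Y\ind\{A=a\}\mid R]=m_a(R)\mu_a(R).
\end{equation}
Expectations of the form $\E[Yq(A,R)]$ are evaluated by conditioning on $(A,R)$
first, so they equal $\sum_a\E[m_a\mu_a\,q(a,R)]$. Ratios with a zero denominator
are set to zero.

\subsection{From Policy to Welfare}

A reform multiplies the density of $W$ by $1+\theta s_\theta(W)\ge0$, for
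$\theta$ near zero. Its score $s_W=\lim_{\theta\to0}s_\theta$ has mean zero and
finite variance, and we require $Y^as_\theta\to Y^as_W$ in $L_1$. AR use the
linear path $s_\theta=s_W$. That path consists of probability distributions only
when $s_W$ is bounded, and the requirement is then automatic. Letting $s_\theta$
vary admits unbounded scores as well. Set $s_R(R)=\E[s_W(W)\mid R]$, let
$P_\theta$ be the report distribution under the reform, and let
$c_\theta=c(P_\theta)$.

Define $\U(c,P)=\sum_a\E[m_a(R)\mu_a(R,c,P)]$. By Assumption~\ref{ass:random},
the reform reweights the joint law of the policy and the potential variables by
$1+\theta s_\theta(W)$. The average outcome under the reform is therefore exactly
\begin{equation}\label{eq:exact}
\U(\theta)=\U(c_\theta,P_\theta)
+\theta\sum_a\E[Y^as_\theta(W)\mu_a(R,c_\theta,P_\theta)].
\end{equation}
The MPE, written $\U'(s_W)$, is the derivative of $\U(\theta)$ at zero.

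\section{The Marginal Policy Effect}\label{sec:mpe}

The second term of \eqref{eq:exact} yields the direct effect, and the first
yields the competition and market conduct effects. We introduce the ingredients
of these two effects in turn and then state the theorem.

\subsection{The Competition Effect}

Let $R'$ be an independent copy of $R$.

\begin{assumption}[Smooth Lottery]\label{ass:lottery}
For each $a$, $\mu_a(r,c,P)=h_a(r,c,P)I_a(r,c)$, where
$I_a(r,c)=\ind\{\phi_a(r,c)\ge0\}$. For almost every $r$, the map
$(c,\theta)\mapsto h_a(r,c,P_\theta)$ is differentiable at $(c_0,0)$, with
$\theta$-derivative
\[
\dot h_a(r)=\E[L_a(r,R')s_R(R')].
\]
The kernel $L_a$ is determined by $h_a$ and $P_0$, and
$\E[L_a(R,R')^2]<\infty$. For some integrable $M(R)$ and all $(c,\theta)$ near
$(c_0,0)$, we have $|h_a(r)|\le M(r)$ and
$|h_a(r,c,P_\theta)-h_a(r)|\le M(r)(|c-c_0|+|\theta|)$.
\end{assumption}

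Since $\mu_A=h_A$ almost surely, AR's competition externality can be written as
\begin{equation}\label{eq:gamma}
\gamma(r')=\E\left[Y\,\frac{L_A(R,r')}{h_A(R)}\right].
\end{equation}

\subsection{The Market Conduct Effect}

This effect combines the response of $c$ to the reform with the response of
welfare to $c$.

\begin{assumption}[Differentiable Conduct]\label{ass:conduct}
The derivative of $c_\theta$ at zero is $\langle\psi,s_R\rangle_{\mathcal H_R}$.
Here $\mathcal H_R$ is a Hilbert space containing $s_R$, and $\psi$ is the vector
of representers of the derivative of $c(\cdot)$ at $P_0$.
\end{assumption}

\begin{assumption}[Regular Margin]\label{ass:margin}
The report is $R=(Z,X)$, where $Z$ is unrestricted and $X\in\R^k$ has conditional
density $p(x\mid z)$. Each $m_a$ is bounded. For each $a$ and almost every $z$:
\begin{enumerate}
\item[(a)] $\phi_a$ is continuously differentiable in $(x,c)$, and
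$\nabla_x\phi_a\ne0$ on the margin $\Gamma_a(z)=\{x:\phi_a(z,x,c_0)=0\}$;
\item[(b)] $m_a$, $h_a$ and $p$ are continuous in $x$ on a neighborhood of
$\Gamma_a(z)$.
\end{enumerate}
\end{assumption}

The function $S_a(r,c)=h_a(r)\{I_a(r,c)-I_a(r,c_0)\}$ records the agents whose
eligibility switches when $c$ moves.

\begin{assumption}[Switching Agents]\label{ass:switch}
For each $a$, almost surely:
\begin{enumerate}
\item[(a)] $\bigl|\E[m_aS_a(R,c)\mid Z]\bigr|\le\kappa(Z)|c-c_0|$ on a fixed
neighborhood of $c_0$, with $\kappa(Z)$ integrable;
\item[(b)] $\displaystyle\lim_{N\to\infty}\limsup_{c\to c_0}
\frac{\E\bigl[\,|S_a(R,c)|\,\ind\{|X|>N\}\mid Z\bigr]}{|c-c_0|}=0$.
\end{enumerate}
\end{assumption}

Let $\chi_N:\R^k\to[0,1]$ be continuous, equal to one for $|x|\le N$ and to zero
for $|x|\ge N+1$. The contribution of the margin is measured on agents who
received $a$ and were barely eligible for it:
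\begin{equation}\label{eq:beta}
\beta_a(z)=\lim_{N\to\infty}\lim_{\delta\downarrow0}\frac1\delta\,
\E\bigl[\chi_N(X)\,Y\,\nabla_c\phi_a\,\ind\{A=a,\ \phi_a<\delta\}\mid Z=z\bigr].
\end{equation}
The existence of these limits is part of the theorem. By \eqref{eq:obs}, with
$\Xi_a=m_ah_a\nabla_c\phi_a$,
\begin{equation}\label{eq:beta2}
\beta_a(z)=\lim_{N\to\infty}\lim_{\delta\downarrow0}\frac1\delta\,
\E\bigl[\chi_N(X)\,\Xi_a\,\ind\{0\le\phi_a<\delta\}\mid Z=z\bigr].
\end{equation}
This is the regression discontinuity term that AR write as
$\E[\Xi_a\mid\phi_a=0,Z=z]\,f_{\phi_a\mid Z}(0\mid z)$.
Section~\ref{sec:extensions} confirms that it equals their surface integral.

\subsection{The Equilibrium-Adjusted Outcome}

\begin{theorem}[The Marginal Policy Effect; AR, Theorem 3.1]\label{th:mpe}
Under Assumptions \ref{ass:rules}--\ref{ass:random} and
\ref{ass:lottery}--\ref{ass:switch}, the limits in \eqref{eq:beta} exist for
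almost every $z$, and $\U(\cdot,P_0)$ is differentiable at $c_0$ with
\begin{equation}\label{eq:grad}
\nabla_c\U(c_0,P_0)=\E\left[Y\,\frac{\nabla_ch_A(R)}{h_A(R)}\right]
+\sum_a\E[\beta_a(Z)].
\end{equation}
The MPE exists, is identified, and equals
\begin{equation}\label{eq:mpe}
\U'(s_W)=\E[\Psi^{\mathrm{fixed}}s_W(W)]
+\langle\Psi^{\mathrm{conduct}},s_R\rangle_{\mathcal H_R},
\end{equation}
where $\Psi^{\mathrm{fixed}}=Y+\gamma(R)$ and
$\Psi^{\mathrm{conduct}}=\nabla_c\U(c_0,P_0)\cdot\psi$.
\end{theorem}

When $\mathcal H_R=L_2(P_0)$, iterated expectations turn the inner product into
$\E[\Psi^{\text{conduct}}(R)s_W(W)]$, and AR's Corollary~3.1 follows.

\begin{corollary}[The Equilibrium-Adjusted Outcome]\label{cor:total}
If in addition $\mathcal H_R=L_2(P_0)$, then
$\U'(s_W)=\E[\Psi^{\mathrm{total}}s_W(W)]$, where
$\Psi^{\mathrm{total}}=Y+\gamma(R)+\Psi^{\mathrm{conduct}}(R)$.
\end{corollary}

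\begin{remark}[Comparison of hypotheses]
Assumption~\ref{ass:lottery} makes precise the word ``smooth'' in AR's
Assumption~3.1. It states the joint differentiability and domination that their
Lemma~B.3 uses to apply the chain rule and to differentiate under the
expectation. Some domination is unavoidable, since
$\ind\{r\ge\operatorname{median}(P)\}$ has zero derivative at almost every $r$.
Assumption~\ref{ass:conduct} is their Assumption~3.3.
Assumption~\ref{ass:margin} follows from their Assumptions~3.1, 3.2 and~B.1,
reading ``smooth'' as $C^1$. Assumption~\ref{ass:switch}(a) follows, by the mean
value theorem and Assumption~\ref{ass:lottery}, from the domination required in
their Corollary~A.1. We drop the two overlap conditions of their Lemma~B.5,
$\E[1/h_a]<\infty$ and $\E[|\nabla_ch_a|^2/h_a^2]<\infty$.

Assumption~\ref{ass:switch}(b) is the condition that AR omit. It holds
automatically if, given $Z$, the reports or just the switching agents lie in a
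bounded set, as they do with a scalar price or reserve price.
\end{remark}

\section{Examples}\label{sec:examples}

The examples show how the formula works and why the hypotheses take this form.
The proof of the theorem does not use them.

\subsection{Prices and Random Rationing}

Let $R$ be a scalar valuation with $p(c_0)>0$, let $h_0=h_1=1$, and let
$\phi_1=R-c=-\phi_0$. The bands in \eqref{eq:beta} lie just above and just below
the price, so $\nabla_c\U=-\tau p(c_0)$ with $\tau=m_1(c_0)-m_0(c_0)$. Under fixed
supply the price is a quantile and $\psi=\ind\{R\ge c_0\}/p(c_0)$. We recover
AR's formula $\Psi^{\text{total}}=Y-\tau A$.

Under random rationing, $Z\in\{0,1\}$ indicates an application, $X$ plays no
role, $\phi_a\equiv1$ and $h_1=Zc$. If some agents do not apply, the condition
$\E[1/h_1]<\infty$ fails. Theorem~\ref{th:mpe} still applies.

\subsection{A Market with No Marginal Policy Effect}

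Let $W=\pm1$ be a fair coin, and let $\eta$ and $\varepsilon$ be standard normal
with density $\varphi$, all independent. There is no $Z$, and the report is
$X_1=W|\eta|$, $X_2=1/X_1+\varepsilon$. Its density
$\varphi(x_1)\varphi(x_2-1/x_1)$, set to zero at $x_1=0$, is bounded and
continuous. Let $h_0=h_1=1$ and $\phi_1=X_1-c=-\phi_0$, and let $c(P)$ be the
median of $X_1$. The outcomes are $Y^0=0$ and $Y^1=\tanh X_2$. Every hypothesis
stated by AR holds, as do all of ours except Assumption~\ref{ass:switch}(b).

The mean of $Y^1$ given $X_1=x_1$ tends to $1$ as $x_1\downarrow0$ and to $-1$ as
$x_1\uparrow0$. Hence $\U(c,P)=\U(0,P)-\varphi(0)|c|+o(c)$, and this function does
not depend on $P$. The linear reform with $s_W(w)=w$ has
$c_\theta=\theta/(2\varphi(0))+o(\theta)$, so \eqref{eq:exact} gives
\[
\U(\theta)=\U(0)+\theta\,\E[YW]-|\theta|/2+o(\theta).
\]
Welfare has a kink at the baseline, and the MPE does not exist. That smooth
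primitives can produce nonsmooth probabilities is known in stochastic programming
\citep{HHP}.

\subsection{Discussion}

Assumption~\ref{ass:switch}(b) is exactly what is missing. Fix $a$ and $z$, and
suppose, as AR's proof asserts, that $c\mapsto\E[m(X)S_a(R,c)\mid Z=z]$ is
differentiable at $c_0$ for every bounded continuous outcome function $m$. If (b)
failed at $z$, we could choose $c_n\to c_0$, with $(c_n-c_0)/|c_n-c_0|$
convergent, such that the signed measures
\[
\nu_n(dx)=\frac{S_a(z,x,c_n)\,p(x\mid z)}{|c_n-c_0|}\,dx
\]
satisfy $\inf_n|\nu_n|(\{|x|>n\})>0$. By differentiability, $\int m\,d\nu_n$
converges for every bounded continuous $m$. Any sequence of finite signed Borel
measures on $\R^k$ with this property satisfies
$\sup_n|\nu_n|(\{|x|>N\})\to0$ as $N\to\infty$ \citep[Section~8.6]{Bogachev}.
This is a contradiction, so (b) holds at $z$.

\section{Extensions}\label{sec:extensions}

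AR state their theorem for smooth indices, but their appendix allows Lipschitz
ones. This matters in school choice, where the index of school $a$ is the minimum
of $X_a-c_a$ and of $c_b-X_b$ over the schools $b$ that the student prefers. Our
argument extends to this case. Let $\sigma$ denote $(k-1)$-dimensional Hausdorff
measure.

\begin{proposition}[Boundaries with Corners]\label{prop:lip}
Replace Assumption~\ref{ass:margin}(a) by the following. The index $\phi_a$ is
locally Lipschitz in $(x,c)$, and differentiable at $(x,c_0)$ for $\sigma$-almost
every $x\in\Gamma_a(z)$. For each $x_0\in\Gamma_a(z)$, there are $\epsilon>0$ and
a direction in $\R^k$ along which $\phi_a$ increases at rate at least $\epsilon$
throughout a neighborhood of $(x_0,c_0)$. Then Theorem~\ref{th:mpe} holds with
\eqref{eq:beta} replaced by
\begin{equation}\label{eq:surface}
\beta_a(z)=\lim_{N\to\infty}\int_{\Gamma_a(z)}
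\chi_N\,\frac{\Xi_a\,p}{|\nabla_x\phi_a|}\,d\sigma .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:ext}. The school choice index qualifies: raise
$X_a$ and lower the other scores. Smooth indices qualify too, so for them
\eqref{eq:beta} equals \eqref{eq:surface}, the boundary term in AR's Theorem~A.1.

That theorem asks for a nonzero gradient only $\sigma$-almost everywhere on the
margin, which is not enough. For $\phi=c-\min\{|x|^2,1\}$ on $\R^2$ and $c_0=0$,
the margin is a single point and the requirement is vacuous. Yet the eligible
mass $\pi p(0)\max\{c,0\}+o(c)$ has a kink whenever $p(0)>0$.

\section{Conclusion}\label{sec:conclusion}

AR's theorem rests on a one-dimensional fact: moving a threshold has the same
first-order effect as reweighting the agents just inside it. Those agents appear
in the baseline data, so one calculation gives both the existence of the MPE and
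its identification. The calculation needs no overlap, but it does require that
the marginal agents not escape to infinity.

\appendix

\section{Differentiating Integrals}\label{app:integrals}

Let $\phi(x,c)$ be continuously differentiable, with $\nabla_x\phi\ne0$ on
$\Gamma=\{x\in\R^k:\phi(x,c_0)=0\}$. Write $I(x,c)=\ind\{\phi(x,c)\ge0\}$ and, for
integrable $f$,
\[
F_f(c)=\int f(x)I(x,c)\,dx,\qquad
B(f)=\lim_{\delta\downarrow0}\frac1\delta
\int_{\{0\le\phi(x,c_0)<\delta\}}f(x)\nabla_c\phi(x,c_0)\,dx .
\]

\begin{lemma}[One-Sided Band Formula]\label{lem:band}
The set $\Gamma$ is Lebesgue null. Suppose that $g$ is integrable, is continuous
on a neighborhood of $\Gamma$, and satisfies
\[
\tau_N:=\limsup_{c\to c_0}\frac1{|c-c_0|}\int_{|x|>N}|g(x)|\,|I(x,c)-I(x,c_0)|\,dx
\longrightarrow0 .
\]
Then $F_g$ is differentiable at $c_0$ and
$\nabla F_g(c_0)=\lim_{N\to\infty}B(\chi_Ng)$, where all limits exist.
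\end{lemma}

\begin{proof}
\textbf{Step 1: A single threshold.} Fix $x_0\in\Gamma$. After permuting
coordinates and possibly changing one sign, write $x=(y,t)$ with $t$ scalar and
$\partial_t\phi(x_0,c_0)>0$. Apply the implicit function theorem to the equation
$\phi(y,t,c)=\delta$. It gives an open box $Q\ni x_0$ and a $C^1$ solution
$t=b(y,c,\delta)$ with bounded derivatives such that, on $Q$ and for $(c,\delta)$
near $(c_0,0)$,
\[
\phi(y,t,c)\ge\delta\iff t\ge b(y,c,\delta),\qquad
\partial_\delta b=\frac1{\partial_t\phi},\qquad
\nabla_cb=-\frac{\nabla_c\phi}{\partial_t\phi}.
\]
The set $\Gamma\cap Q$ is a graph, and countably many such boxes cover $\Gamma$,
so $\Gamma$ is null. If $f$ is continuous with compact support in $Q$, the
fundamental theorem of calculus and bounded convergence give
\begin{align*}
\nabla F_f(c_0)&=\nabla_c\int\!\!\int_{b(y,c,0)}^{\infty}f\,dt\,dy\,\bigg|_{c=c_0}
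=\int f\,\frac{\nabla_c\phi}{\partial_t\phi}\,dy,\\
B(f)&=\lim_{\delta\downarrow0}\int\frac1\delta
\int_{b(y,c_0,0)}^{b(y,c_0,\delta)}f\,\nabla_c\phi\,dt\,dy
=\int f\,\frac{\nabla_c\phi}{\partial_t\phi}\,dy,
\end{align*}
with the final integrands evaluated at $t=b(y,c_0,0)$. (For $k=1$ there is no
$y$-integral.) Thus $\nabla F_f(c_0)=B(f)$.

\textbf{Step 2: Bounded sets.} Cover the compact set $\Gamma\cap\{|x|\le N+1\}$
by finitely many such boxes, small enough that $g$ is continuous on each. A
continuous partition of unity writes $\chi_Ng$ as a finite sum of functions
covered by Step~1, plus a function $f_0$ that vanishes outside a compact set
disjoint from $\Gamma$. On that set $|\phi(x,c)|$ is bounded away from zero for
$c$ near $c_0$, so $\nabla F_{f_0}(c_0)=0=B(f_0)$. By linearity, $F_{\chi_Ng}$ is
differentiable at $c_0$ with gradient $d_N:=B(\chi_Ng)$.

\textbf{Step 3: Tails.} Since $|g-\chi_Ng|\le|g|\ind\{|x|>N\}$, Step~2 gives
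\[
\limsup_{c\to c_0}\frac{|F_g(c)-F_g(c_0)-d_N\cdot(c-c_0)|}{|c-c_0|}\le\tau_N .
\]
Comparing two values of $N$ yields $|d_N-d_{N'}|\le\tau_N+\tau_{N'}$, so $d_N$
converges to some $d$. With $d$ in place of $d_N$, the left side is at most
$\tau_N+|d_N-d|$ for every $N$, and hence is zero.
\end{proof}

\section{Derivation of the Marginal Policy Effect}\label{app:mpe}

\begin{proof}[Proof of Theorem~\ref{th:mpe}]
\textbf{Step 1: Differentiating the market response.} Let
$V(c,\theta)=\U(c,P_\theta)$. Then
\[
V(c,\theta)-V(c_0,0)
=\sum_a\E\bigl[m_a\{h_a(R,c,P_\theta)-h_a(R)\}I_a(R,c)\bigr]
+\sum_a\E[m_aS_a(R,c)].
\]
By Lemma~\ref{lem:band}, $\phi_a(R)\ne0$ almost surely. For almost every report,
$I_a(R,c)$ is therefore constant in $c$ near $c_0$. By
Assumption~\ref{ass:lottery} and dominated convergence, the first sum equals
\[
\sum_a\E[m_aI_a\nabla_ch_a]\cdot(c-c_0)+\theta\sum_a\E[m_aI_a\dot h_a]
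+o(|c-c_0|+|\theta|).
\]
For the second sum, condition on $Z=z$ and take $g=m_ah_a\,p(\cdot\mid z)$. For
almost every $z$, this function is integrable by Assumption~\ref{ass:lottery} and
meets the other conditions of Lemma~\ref{lem:band} by
Assumptions~\ref{ass:margin} and~\ref{ass:switch}(b). The lemma shows that the
limits in \eqref{eq:beta2}, and hence in \eqref{eq:beta}, exist, and that
$\E[m_aS_a(R,c)\mid Z=z]$ is differentiable at $c_0$ with gradient $\beta_a(z)$.
By Assumption~\ref{ass:switch}(a) and dominated convergence, the second sum is
$\sum_a\E[\beta_a(Z)]\cdot(c-c_0)+o(|c-c_0|)$. So $V$ is differentiable at
$(c_0,0)$.

\textbf{Step 2: Passing to observed outcomes.} Suppose that $\phi_a(r)>0$ and
$h_a(r)=0$. Near $(c_0,0)$, the function $h_a(r,c,P_\theta)$ equals the
probability $\mu_a(r,c,P_\theta)$. It therefore has a local minimum at $(c_0,0)$,
and its derivative there is zero. Thus, for $D_a=\nabla_ch_a$ or $D_a=\dot h_a$,
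we have $I_aD_a=\mu_aD_a/h_a$ almost surely, and \eqref{eq:obs} gives
\[
\sum_a\E[m_aI_aD_a]=\E[Y D_A/h_A].
\]
The choice $D_a=\nabla_ch_a$ proves \eqref{eq:grad}. The choice $D_a=\dot h_a$,
followed by Fubini's theorem and iterated expectations, gives
\[
\partial_\theta V(c_0,0)=\E[\gamma(R')s_R(R')]=\E[\gamma(R)s_W(W)].
\]
Both operations are valid because $m_a$ is bounded and $L_a$ and $s_W$ are square
integrable, which also makes $\gamma$ and $s_R$ square integrable.

\textbf{Step 3: The chain rule.} As $\theta\to0$, the probabilities
$\mu_a(R,c_\theta,P_\theta)\in[0,1]$ converge almost surely to $\mu_a(R)$, while
$Y^as_\theta\to Y^as_W$ in $L_1$. The sum in \eqref{eq:exact} therefore tends to
$\sum_a\E[Y^as_W\mu_a]=\E[Ys_W]$. The first term of \eqref{eq:exact} is
$V(c_\theta,\theta)$, so the chain rule and Assumption~\ref{ass:conduct} give
\[
\U'(s_W)=\E[Ys_W(W)]+\E[\gamma(R)s_W(W)]
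+\nabla_c\U(c_0,P_0)\cdot\langle\psi,s_R\rangle_{\mathcal H_R},
\]
which is \eqref{eq:mpe}. Formulas \eqref{eq:gamma}, \eqref{eq:beta} and
\eqref{eq:grad} involve only observed variables and known rules. The representer
$\psi$ is determined by $c(\cdot)$ and $P_0$, and $s_R$ by $s_W$ and the law of
$(W,R)$. Hence the MPE is identified.
\end{proof}

\section{Extensions}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
We redo Step~1 of Lemma~\ref{lem:band}. Rotate coordinates so that $\phi$
increases in $t$ at rate at least $\epsilon$ near $(x_0,c_0)$. By the
intermediate value theorem, on a small box $Q\ni x_0$ and for $c$ near $c_0$, the
equation $\phi(y,t,c)=0$ has a unique root $b(y,c)$, and $\phi\ge0$ exactly when
$t\ge b(y,c)$. If $\Lambda$ is a local Lipschitz constant of $\phi$, then $b$ is
$\Lambda/\epsilon$-Lipschitz. As before, $\Gamma$ is null.

A $\sigma$-null set projects to a Lebesgue-null set of $y$. So for almost every
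$y$, $\phi$ is differentiable at $(y,b(y,c_0),c_0)$. Expanding the identity
$\phi(y,b(y,c),c)=0$ at such a point shows that $b$ is differentiable there, with
$\nabla_cb=-\nabla_c\phi/\partial_t\phi$ and
$\nabla_yb=-\nabla_y\phi/\partial_t\phi$. The area element of the Lipschitz graph
is $d\sigma=\sqrt{1+|\nabla_yb|^2}\,dy=|\nabla_x\phi|\,dy/\partial_t\phi$. For
continuous $f$ with compact support in $Q$, bounded convergence now gives
\[
\nabla F_f(c_0)=\int f\,\frac{\nabla_c\phi}{\partial_t\phi}\,dy
=\int_\Gamma f\,\frac{\nabla_c\phi}{|\nabla_x\phi|}\,d\sigma .
\]
Steps~2 and~3 of the lemma hold with this integral in place of $B(f)$.
Appendix~\ref{app:mpe} then gives \eqref{eq:grad} and \eqref{eq:mpe}, with
$\beta_a$ as in \eqref{eq:surface}.

It remains to identify \eqref{eq:surface}. By \eqref{eq:obs}, $g=m_ah_ap$ agrees
almost everywhere on the open set $\{\phi_a>0\}$ with the observed function
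$p\,\E[Y\ind\{A=a\}\mid R]$. The margin lies in the closure of this set, so
continuity determines $g$ on the margin. The other factors in \eqref{eq:surface}
are known.
\end{proof}

\end{document}
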